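# Sharp computational limits of maximum likelihood for the signed β-model in directed signed networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Wang fit their signed β-model by a one-step estimate, because its log-likelihood need not be concave. This paper determines how closely the global maximizer itself can be approached in polynomial time, for a known common negative-edge parameter $\kappa\in(0,1)$. If $\kappa\le1/3$, the maximum log-likelihood of any network can be computed to any inverse polynomial accuracy. The same holds for every $\kappa$, with high probability, when the network follows the model with statuses at most $c\log n$ in absolute value and $c<1/2$. Now let $\kappa>1/3$, and let $n^\gamma$ nodes rewrite their outgoing edges, where $c,\gamma>0$ and $\gamma+2c<1$. The maximum log-likelihood can still be approximated within $O(n^{2\gamma+2c})$, and the maximizing in-status vector within root mean square error $O(n^{\gamma+2c-1})$. Our main result is that neither exponent can be lowered unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

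KEY WORDS: Directed signed network, hardness of approximation, maximum cut, node corruption, non-concave likelihood

## 1 Introduction

The β-model (Chatterjee et al., 2011) and its directed version (Yan et al., 2016) are exponential families, so fitting them is a concave problem. The signed β-model of Zhang and Wang (2025) adds negative edges, whose frequency is governed by parameters $\kappa_i$, and it loses this structure. Its authors regard the global maximizer of the likelihood as hard, and perhaps impossible, to obtain. They use instead one update from a moment estimate, and prove that it is asymptotically efficient when the true statuses satisfy $\|\theta^*\|_\infty\le c\log n$ with $c<1/40$.

In this paper, we ask how far a polynomial-time method can go beyond that substitute. We consider networks drawn from the model, arbitrary networks, and the intermediate case in which $n^\gamma$ senders ignore the model. This case is natural for signed data, where a few accounts may hand out approval and disapproval strategically.

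For a known common value $\kappa_i=\kappa$, the table gives the additive accuracy to which the maximum log-likelihood can be computed in polynomial time. The first two rows hold with high probability.

| Network | $\kappa\le1/3$ | $1/3<\kappa<1$ |
|---|---|---|
| drawn from the model, $c<1/2$ | any inverse polynomial | any inverse polynomial |
| $n^\gamma$ corrupted senders, $c,\gamma>0$, $\gamma+2c<1$ | any inverse polynomial | $O(n^{2\gamma+2c})$ |
| arbitrary | any inverse polynomial | $O(n^2)$ |

Both exponents in the last column are optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Contribution.** The main contribution is the lower bound, Theorem 3. It holds for every rational $\kappa\in(1/3,1)$ and for arbitrarily small positive $c$ and $\gamma$, so it applies within the parameter range of Zhang and Wang. It concerns both the maximum value and the maximizing in-statuses. Second, a simple algorithm attains both exponents. Third, for uncorrupted networks with $c<1/2$, the likelihood has exactly one stationary point with high probability, and the constant $1/2$ is sharp.

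**Related works.** Sharp results for sparse network and comparison models typically rely on log-concavity (Han et al., 2023) or avoid the likelihood (Feng et al., 2026). Li et al. (2024) meet a non-concave likelihood in a model of link formation by mutual consent. Like Zhang and Wang, they use a moment estimate followed by one step, and they report that direct maximization is unreliable in simulations. Mei et al. (2018) show that several non-convex empirical risks have no spurious stationary points. Cheng and Ge (2018) show that a semi-random adversary can destroy this property in matrix completion.

Maximum likelihood is NP-hard on worst-case data for phylogenies (Roch, 2006), Gaussian mixtures (Tosh and Dasgupta, 2018) and determinantal point processes (Grigorescu et al., 2022). In our hard instances, all but a vanishing fraction of the data follows the model, as in the outlier-node setting of Cai and Li (2015). We know of no earlier hardness result for the signed β-model.

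**Organization of the paper.** Section 2 gives the model and the algorithm, Section 3 the upper bounds, and Section 4 the lower bound with its construction. Section 5 discusses what remains open. All proofs are in the Appendix.

We write $C$ for a positive constant that may change between occurrences, $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when also $b\lesssim a$. Constants depend only on the fixed parameters of the statement at hand, and $n$ is taken large. Algorithms evaluate elementary functions to polynomially many bits.

## 2 Model and method

### 2.1 Signed β-model with corrupted senders

A network on $[n]=\{1,\dots,n\}$ has entries $y_{ij}\in\{-1,0,1\}$ for $i\ne j$. Let $\sigma(m)=e^m/(1+e^m)$. In the signed β-model the entries are independent, and $y_{ij}$ has law $p(\cdot\mid\alpha_i+\beta_j,\kappa_i)$. Writing $\sigma=\sigma(m)$,
$$
p(1\mid m,\kappa)=\sigma(1-\kappa+\kappa\sigma),\quad p(0\mid m,\kappa)=(1-\sigma)(1-\kappa+2\kappa\sigma),\quad p(-1\mid m,\kappa)=\kappa(1-\sigma)^2. \tag{1}
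$$
Here $\alpha_i$ is the out-status of $i$ and $\beta_j$ is the in-status of $j$. Throughout, the $\kappa_i$ are known and lie in $(0,\bar\kappa]$ for a constant $\bar\kappa<1$. For $\theta=(\alpha,\beta)\in\mathbb R^{2n}$, put
$$
f_i(a,\beta)=\sum_{j\ne i}\log p(y_{ij}\mid a+\beta_j,\kappa_i),\qquad l(\theta)=\sum_{i}f_i(\alpha_i,\beta),\qquad l^{\max}=\sup_\theta l(\theta).
$$

The likelihood is unchanged by a *shift*, which adds a constant to every $\alpha_i$ and subtracts it from every $\beta_j$. We write $|h|_p$ for the smallest $\ell_p$ norm of a shift of $h$, and uniqueness is always meant up to shifts. In-status vectors are compared by
$$
\operatorname{dist}(\beta,\beta')=n^{-1/2}\min_t\|\beta-\beta'-t\mathbf 1\|_2 .
$$

A *$(c,\gamma)$-corrupted network* is obtained in two steps. First, a network is drawn from the model at some $\theta^*$ with $\beta_n^*=0$ and $\|\theta^*\|_\infty\le c\log n$. Then the rows in a set $T$ with $|T|\le n^\gamma$ are replaced arbitrarily. The set $T$ and the new rows may depend on the draw. The function $l$ always refers to the observed network.

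### 2.2 Two-stage maximization

We use gradient ascent,
$$
\theta^{(t+1)}=\theta^{(t)}+n^{-1}\nabla l(\theta^{(t)}),\qquad \theta^{(0)}=0. \tag{2}
$$
The *two-stage estimate* $\widetilde\theta=(\widetilde\alpha,\widetilde\beta)$ stops (2) as soon as $\|\nabla l\|_2\le1$ and keeps the current in-status vector $\widetilde\beta$. It then chooses each $\widetilde\alpha_i$ to maximize $f_i(a,\widetilde\beta)$ over a grid of mesh $n^{-2}$ on $|a|\le\|\widetilde\beta\|_\infty+2\log n$. By (5) below, the first stage takes $O(n^3)$ steps on every network. The algorithm uses neither $T$ nor $\gamma$.

Negative edges do not by themselves destroy concavity.

**Proposition 1.** *The three functions $m\mapsto\log p(y\mid m,\kappa)$ are all concave if and only if $\kappa\le1/3$. If every $\kappa_i\le1/3$, then on every network (2) reaches the value $l^{\max}-\varepsilon$ in a number of steps polynomial in $n$ and $1/\varepsilon$.*

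The values of $\kappa_i$ simulated by Zhang and Wang are at most $0.25$, so they lie on the concave side.

## 3 Asymptotic theory

When the model is correct, non-concavity does no harm.

**Theorem 1.** *Fix $0<c<1/2$, and draw the network from the model with $\|\theta^*\|_\infty\le c\log n$. With probability at least $1-2/n$, the function $l$ has exactly one stationary point $\bar\theta$. It is the global maximizer, and*
$$
|\bar\theta-\theta^*|_\infty\le n^{c-1/2+o(1)}.
$$
*On the same event, for every $\varepsilon\in(0,1)$, iteration (2) is within $\varepsilon$ of $\bar\theta$, in value and in $|\cdot|_2$, after $O(n^3\log(n/\varepsilon))$ steps.*

*For $c=1/2$, there is a $\theta^*$ for which, with probability tending to one, $l$ has no stationary point.*

Uniqueness here refers to the whole parameter space. The next theorem bounds what is lost under corruption.

**Theorem 2.** *Fix $c,\gamma>0$ with $\gamma+2c<1$. For a $(c,\gamma)$-corrupted network, with probability at least $1-2/n$,*
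$$
l^{\max}-l(\widetilde\theta)\lesssim n^{2\gamma+2c},
$$
*and every global maximizer $(\widehat\alpha,\widehat\beta)$ satisfies*
$$
\operatorname{dist}(\widetilde\beta,\widehat\beta)\lesssim n^{\gamma+2c-1}.
$$
*If all $\kappa_i\le1/3$, then on the same event every $\theta$ with $l^{\max}-l(\theta)\le\varepsilon\le1/(2n)$ satisfies $\operatorname{dist}(\beta,\widehat\beta)\lesssim\sqrt\varepsilon$.*

## 4 Lower bound for likelihood maximization

### 4.1 Hardness of approximation

Above $1/3$, both exponents in Theorem 2 are optimal.

**Theorem 3.** *Fix a rational $\kappa\in(1/3,1)$ and $c,\gamma,\epsilon>0$ with $\gamma+2c<1$, and let all $\kappa_i=\kappa$. Consider the following tasks.*

*(a) Output a number within $n^{2\gamma+2c-\epsilon}$ of $l^{\max}$.*

*(b) Output $\theta$ with $l^{\max}-l(\theta)\le n^{2\gamma+2c-\epsilon}$.*

*(c) Whenever $l$ attains its maximum, output $\beta$ with $\operatorname{dist}(\beta,\widehat\beta)\le n^{\gamma+2c-1-\epsilon}$ for some global maximizer $(\widehat\alpha,\widehat\beta)$.*

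*Suppose that a randomized polynomial-time algorithm solves one of these tasks with probability at least $2/3$, for all large $n$ and every $(c,\gamma)$-corrupted network. Then $\mathrm{NP}\subseteq\mathrm{BPP}$. This remains true if the algorithm is given $\theta^*$ and $T$, and the corrupted rows are fixed before the other rows are drawn.*

The probability is over the network and the algorithm's own randomness. When $\gamma+c>1/2$ and $\epsilon$ is small, the tolerance in (c) exceeds the sampling error in Theorem 1. In that range, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time refinement of the one-step estimate can track the global maximizer even to within sampling error.

Taking $\gamma$ close to one and $c$ small gives the worst case.

**Corollary 1.** *Let all $\kappa_i$ equal a fixed rational $\kappa\in(1/3,1)$, and let $\epsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm approximates $l^{\max}$ within $n^{2-\epsilon}$ on all networks.*

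By (5), the trivial answer $l(0)$ is always within $O(n^2)$.

### 4.2 Construction

The reduction is from maximum cut. Let $G=([v],E)$ be a loopless graph, padded with isolated vertices so that $v$ is large and $1\le|E|\le v$. Let $\operatorname{mc}(G)\in[1/2,1]$ be the largest fraction of its edges in a cut. After decreasing $c$ and $\gamma$ slightly and halving $\epsilon$, we may assume that $c$ and $\gamma$ are rational.

Let $n$ be a fixed integer power of $v$ such that
$$
v^8\le n^{\min\{c,\ \gamma,\ 1-\gamma-2c,\ \epsilon\}}. \tag{3}
$$
Set
$$
M=c\log n,\quad R=\lfloor n^\gamma/v\rfloor,\quad k=Rv,\quad n_0=n/v^2,\quad r=\frac{1+\kappa}{1-\kappa}.
$$
The assumption $\kappa>1/3$ says exactly that $r>2$.

*True parameter.* Split $[n]$ into a set $A$ of size $2n_0+1$ containing node $n$, and its complement $B$. Put $\alpha_i^*=-M$ for all $i$, $\beta_j^*=0$ on $A$, and $\beta_j^*=-M$ on $B$. Choose $T\subset A$ of size $k$. Attach $R$ members of $T$ to each vertex of $G$, and let $u(i)$ be the vertex to which $i$ is attached. Rows outside $T$ follow the model.

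*Corrupted rows.* Each $i\in T$ sends $n_0$ positive and $n_0$ negative edges to $A\setminus\{i\}$. In $B$, it has $Z$ zero entries and all other entries equal $-1$. The integer $Z$ is chosen in Lemma 5, and $\pi=Z/|B|$ tends to $2/r\in(0,1)$.

*Positions of the zeros.* Let $q=\lfloor n/(4|E|)\rfloor$ and $\varrho=\frac12\min\{2/r,1-2/r\}$. For each edge of $G$ and each of its two orientations $(u,u')$, reserve a separate block of $q$ columns of $B$. In this block, row $i$ has
$$
\lfloor\pi q\rfloor+\lfloor\varrho q\rfloor\big(1_{\{u(i)=u\}}-1_{\{u(i)=u'\}}\big)
$$
zeros. The unreserved part $B_0$ of $B$ has at least $n/3$ columns. It receives the remaining $Z-2|E|\lfloor\pi q\rfloor=\pi|B_0|+O(v)$ zeros. Within each block, including $B_0$, the zeros are placed uniformly at random, independently across blocks and rows.

The idea is as follows. A zero can arise when a positive and a negative edge cancel. For $r>2$, this makes $p(0\mid m,\kappa)$ increasing at very negative $m$. The zeros in $B$ therefore favor a high out-status, while the edges into $A$ favor a bounded one. We tune $Z$ so that each corrupted sender has two almost equally likely out-statuses.

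Each choice pulls on the in-statuses, and the uncorrupted rows resist with a quadratic penalty. Maximizing over the in-statuses leaves a convex quadratic function of the binary choices, which the blocks turn into the cut function of $G$. This last step is familiar from the equivalence between Hopfield networks and Boltzmann machines with Gaussian hidden units (Barra et al., 2012).

## 5 Conclusion

The global maximizer of the signed β-model likelihood is easy to compute under the model when $c<1/2$. Under corruption, its tractability is decided by the threshold $\kappa=1/3$, and Theorems 2 and 3 give the optimal exponents above that threshold.

The lower bound concerns the maximum likelihood estimate as a function of the data. It does not say that $\theta^*$ is hard to estimate by other means. Our construction needs $c>0$, and we do not know whether hardness persists for bounded statuses. The optimal exponents for $\gamma+2c\ge1$ are also left open.

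## Appendix A: notations and necessary lemmas

Put $w=n^{-2c}$, $d=nw$ and $m_{ij}^*=\alpha_i^*+\beta_j^*$, so that $\sigma'(m^*_{ij})\ge w/4$. Let $l_y(m)=\log p(y\mid m,\kappa)$ and $s_y=l_y'$. With $r=(1+\kappa)/(1-\kappa)$ and $r_1=1/(1-\kappa)$, (1) gives
$$
s_1(m)=1+\sigma(m+\log r_1)-2\sigma(m),\quad s_0(m)=\sigma(m+\log r)-2\sigma(m),\quad s_{-1}(m)=-2\sigma(m). \tag{4}
$$
We write $s_{ij}$ for $s_{y_{ij}}$ with $\kappa=\kappa_i$, and $F_i(\beta)=\sup_af_i(a,\beta)$.

**Lemma 1.** *Let $\kappa\le\bar\kappa$ and $D=|\sigma(m)-\sigma(m^*)|$. Expectations refer to $y\sim p(\cdot\mid m^*,\kappa)$.*

*(a) For every $y$, we have $|s_y|\le2$, $|s_y'|\le1/2$, $|s_y'|+|s_y''|\le C\sigma'$ and $-Ce^{m}\le s_y(m)\le Ce^{-m}$.*

*(b) $D\ge\frac12\min\{|m-m^*|,1\}\max\{\sigma'(m),\sigma'(m^*)\}$.*

*(c) $\mathbb E s_y(m)=-\rho\,\{\sigma(m)-\sigma(m^*)\}$, where $\rho=\rho(m,m^*)\ge\rho_0:=3(1-\bar\kappa)/4$.*

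*(d) The information $\iota(m^*)=\mathbb E s_y(m^*)^2$ satisfies $\iota(m^*)\asymp\sigma'(m^*)$, and $\mathbb E s_y(m)^2\lesssim\sigma'(m^*)+D^2$.*

By part (a), on every network the Hessian of $l$ has operator norm at most $n$, and $l_y(m)-l_y(0)\le C$. Hence
$$
l\big(\theta+n^{-1}\nabla l(\theta)\big)\ge l(\theta)+\frac{\|\nabla l(\theta)\|_2^2}{2n},\qquad l^{\max}-l(0)\le Cn^2. \tag{5}
$$
Call $\theta$ *near-stationary* if $\|\nabla l(\theta)\|_2\le1$. Since $l\le0$, ascent from any point reaches such a point. Thus $l^{\max}$ is the supremum of $l$ over near-stationary points.

For $H\subseteq[n]$ with $|H|\ge n/2$, let $l_H=\sum_{i\in H}f_i$, a function of $((\alpha_i)_{i\in H},\beta)$. The preceding paragraph also applies to $l_H$. Coordinate $n+j$ corresponds to $\beta_j$, and $\sum_{ij}$ runs over $i\in H$ and $j\ne i$.

The complete bipartite graph with parts of sizes $|H|$ and $n$ has Laplacian spectral gap $|H|$. Deleting a matching lowers the gap by at most $2$. Therefore
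$$
\sum_{ij}(h_i+h_{n+j})^2\ge\frac n3|h|_2^2,\qquad \mathcal I[h]:=\sum_{ij}\iota_{ij}(h_i+h_{n+j})^2\gtrsim d\,|h|_2^2, \tag{6}
$$
where $\iota_{ij}=\iota(m_{ij}^*)$ with $\kappa=\kappa_i$. We also write $\mathcal I$ for the matrix of this form. Its inverse powers are taken on the orthogonal complement of the shift direction.

In Lemmas 2–4, $H$ is non-random, its rows follow the model, and $\|\theta^*\|_\infty\le c\log n$ with $c<1/2$.

**Lemma 2.** *There is $L_n=\exp\{O(\sqrt{\log n})\}$ such that the following holds with probability at least $1-1/n$. For every $\theta$, if*
$$
\tau:=\sqrt{\frac{\log n}{d}}+\frac{\|\nabla l_H(\theta)\|_\infty}{d}\le\frac1{L_n},
$$
*then $|\theta-\theta^*|_\infty\le L_n\tau$.*

**Lemma 3.** *With probability at least $1-1/n$, for all $h$ and all $\theta$ with $|\theta-\theta^*|_\infty\le1$,*
$$
\big|h^\top\nabla^2l_H(\theta)h+\mathcal I[h]\big|\lesssim\Big(|\theta-\theta^*|_\infty+\sqrt{(\log n)/d}\Big)\mathcal I[h].
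$$

**Lemma 4.** *Fix $0\le\gamma<1-2c$, and let $\mathcal B=\{\theta:|\theta-\theta^*|_\infty\le1/\log n\}$. On the events of Lemmas 2 and 3, the following hold.*

*(a) Every $\theta$ with $\|\nabla l_H(\theta)\|_\infty\le5n^\gamma$ lies in $\mathcal B$.*

*(b) The function $l_H$ has a unique stationary point $\bar\theta$. It is the global maximizer, and $|\bar\theta-\theta^*|_\infty\le L_n\sqrt{(\log n)/d}$.*

*(c) Uniformly over $\bar\theta+h\in\mathcal B$,*
$$
l_H(\bar\theta)-l_H(\bar\theta+h)=\big(\tfrac12+o(1)\big)\mathcal I[h],\qquad \mathcal I[h]\lesssim\|\nabla l_H(\bar\theta+h)\|_2^2/d .
$$

*(d) Iteration (2), applied to $l_H$, is within $\varepsilon$ of $\bar\theta$ in value and in $|\cdot|_2$ after $O(n^3\log(n/\varepsilon))$ steps.*

The remaining lemmas concern the construction of Section 4.2, with $H=[n]\setminus T$. Limits are taken as $v\to\infty$, uniformly in $G$. All $i\in T$ share the same function $f(a)=f_i(a,\beta^*)$.

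**Lemma 5.** *One can compute in polynomial time an integer $Z$, with $\pi\to2/r$, such that $f$ has stationary points $a_-$ and $a_+$ satisfying*
$$
a_-=O(1),\qquad e^{a_+-M}\asymp\frac{\sqrt{\log n}}{v},\qquad |f(a_+)-f(a_-)|\le1 .
$$
*The point $a_+$ and the value $f(a_+)$ can be computed within $o(1)$. There is a constant $\nu>0$ such that every $a\in\mathbb R$ satisfies, for at least one choice of sign,*
$$
f(a)\le f(a_\pm)-\nu n_0\min\{|a-a_\pm|,1\}^2. \tag{7}
$$

Let $g_i^\pm=\nabla_\beta f_i(a_\pm,\beta^*)\in\mathbb R^n$. Its entries are bounded by $2$ and sum to $f'(a_\pm)=0$. When it is paired with a full parameter vector, it is extended by zeros on the out-status coordinates.

**Lemma 6.** *Uniformly over $i\in T$ and $b\in\mathbb R^n$,*
$$
F_i(\beta^*+b)=f(a_+)+\max_\pm\langle g_i^\pm,b\rangle+O\Big(1+v^2\min_t\|b-t\mathbf 1\|_2^2\Big).
$$

In the construction, $\iota_{ij}=\iota_j$ depends only on $j$. It equals $\iota_A\asymp n^{-c}$ on $A$ and $\iota_B\asymp w$ on $B$. For $S\subseteq T$, define
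$$
g_S=\sum_{i\in S}g_i^++\sum_{i\in T\setminus S}g_i^-,\qquad Q_S=\sum_{j=1}^n\frac{g_{S,j}^2}{2|H|\iota_j}.
$$
Also set
$$
\zeta=\sigma(a_+-M+\log r)\asymp\frac{\sqrt{\log n}}v,\qquad \Lambda=\frac{\zeta^2\varrho^2R^2}{4\iota_B}\asymp\frac{k^2\log n}{wv^4}. \tag{8}
$$

**Lemma 7.** *With probability tending to one, $\max_SQ_S=\Lambda\{\operatorname{mc}(G)+o(1)\}$. Moreover, uniformly in $S$,*
$$
Q_S=\frac1{2|H|\iota_B}\min_t\sum_{j\in B}(g_{S,j}-t)^2+o(\Lambda). \tag{9}
$$

**Lemma 8.** *Let $\bar h=\bar\theta-\theta^*$, where $\bar\theta$ maximizes $l_H$. Then $|\bar h|_2^2=O_P(1/w)$ and $\max_S|\langle g_S,\bar h\rangle|=o_P(\Lambda)$.*

## Appendix B: main proofs

**Proof of Proposition 1.** For $x=e^m$ and $t\ge1$,
$$
\frac{\sigma'(m+\log t)}{\sigma'(m)}=t\Big(\frac{1+x}{1+tx}\Big)^2. \tag{10}
$$
This tends to $t$ as $m\to-\infty$. If $\kappa>1/3$, then $r>2$, and (4) shows that $l_0''>0$ for very negative $m$.

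For $1\le t\le2$, the ratio (10) is at most
$$
\frac{t(1+x)}{1+tx}\le\frac{2(1+x)}{1+2x}\le2-\sigma(m).
$$
If $\kappa\le1/3$, then $1\le r_1\le r\le2$, and hence
$$
-l_y''(m)\ge\sigma(m)\sigma'(m)\quad\text{for all }y. \tag{11}
$$

Now assume all $\kappa_i\le1/3$. Given any $\theta$, sort the $2n$ numbers $\alpha_i$ and $-\beta_j$, and shrink to $K$ every consecutive gap longer than $K$. Each $\alpha_i+\beta_j$ either stays fixed, or moves towards zero while keeping its sign and a modulus of at least $K$. By Lemma 1(a), $l$ falls by at most $Cn^2e^{-K}$. Taking $K=\log(Cn^2/\varepsilon)$ and shifting, we find $\theta$ with $l(\theta)\ge l^{\max}-\varepsilon/2$ and $\|\theta\|_\infty\le2nK$.

Concavity and (5) give
$$
l(\theta)-l(\theta^{(t+1)})\le\tfrac n2\big(\|\theta^{(t)}-\theta\|_2^2-\|\theta^{(t+1)}-\theta\|_2^2\big).
$$
Summing and using monotonicity yields $l(\theta)-l(\theta^{(t)})\le n\|\theta\|_2^2/(2t)$. ∎

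**Proof of Theorem 1.** The claims for $c<1/2$ are Lemma 4 with $H=[n]$ and $\gamma=0$.

For $c=1/2$, set every status except $\beta_n^*$ equal to $\frac12\log n$. For $j<n$ we have $\Pr(y_{ij}=1)\ge\sigma(\log n)^2\ge1-2/n$. So each such column consists entirely of positive edges with probability bounded away from zero. The columns are independent, so with probability tending to one some column $j$ has this form. Since $s_1\ge1-\sigma>0$, we then have $\partial l/\partial\beta_j>0$ everywhere. ∎

**Proof of Theorem 2.** In this proof, put $k=n^\gamma$, and let a superscript $0$ refer to the network before corruption. Work on the event of Lemma 4 for $l^0$, with $H=[n]$ and maximizer $\bar\theta=(\bar\alpha,\bar\beta)$. Let $P=\sum_iF_i$ and $P^0=\sum_iF_i^0$.

Let $\theta=(\alpha,\beta)$ be near-stationary for $l$. For each $i\in T$, replace $\alpha_i$ by a point where $|\partial_af_i^0(a,\beta)|\le1$. Such a point exists because $f_i^0$ is bounded above. The resulting vector $\theta'$ satisfies $\|\nabla l^0(\theta')\|_\infty\le1+4k\le5k$. By Lemma 4 and (6),
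$$
\theta'\in\mathcal B,\qquad 0\le P^0(\bar\beta)-P^0(\beta)\le l^0(\bar\theta)-l^0(\theta')\lesssim\frac{k^2}w,\qquad \operatorname{dist}(\beta,\bar\beta)\lesssim\frac kd. \tag{12}
$$
Both $\widetilde\beta$ and $\widehat\beta$ come from near-stationary points, so the bound on their distance follows.

The functions $F_i$ and $F_i^0$ are unchanged by adding a constant to $\beta$, and they are $2$-Lipschitz in $\ell_1$. Between $\beta$ and $\bar\beta$, each therefore changes by at most $2n\operatorname{dist}(\beta,\bar\beta)\lesssim k/w$. Since $P-P^0=\sum_{i\in T}(F_i-F_i^0)$, we obtain
$$
|P(\beta)-P(\bar\beta)|\lesssim k^2/w
$$
for every near-stationary point. It follows that $l^{\max}\le P(\widetilde\beta)+Ck^2/w$. By Lemma 1(a), the grid search finds each $F_i(\widetilde\beta)$ within $O(1/n)$. This proves the bound on the value.

For the last claim, (5) shows that $\theta$ is near-stationary. By (12), we have $|\alpha_i+\beta_j|\le\log n+1$ for $i\notin T$ along the whole segment from $\theta$ to $\widehat\theta$. By (11), these edge terms have second derivative at most $-n^{-2}/C$, and the other terms are concave. Expanding at $\widehat\theta$ and using the first inequality in (6) with $H=[n]\setminus T$ gives $\varepsilon\gtrsim\operatorname{dist}(\beta,\widehat\beta)^2$. ∎

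**Proof of Theorem 3.** We use the following result: there is $\epsilon_0>0$ such that approximating $\operatorname{mc}(G)$ within a factor $1+\epsilon_0$ is NP-hard (Papadimitriou and Yannakakis, 1991; Arora et al., 1998).

Given $G$, sample the network of Section 4.2. This takes polynomial time, up to an error $o(1)$ in total variation. All statements below hold with probability tending to one. Let $\bar\theta=(\bar\alpha,\bar\beta)$ maximize $l_H$, and let $V(h)$ be the supremum of $l$ over $(\alpha_i)_{i\in T}$ when the other coordinates equal $\bar\theta+h$.

*Step 1: localization.* For a large constant $C_1$, let
$$
\mathcal C=\{h:\ \bar\theta+h\in\mathcal B,\ \ \mathcal I[h]\le C_1k^2/w\}.
$$
A near-stationary point of $l$ has $\|\nabla l_H\|_\infty\le2k+1$. By Lemma 4, its vector $h$ belongs to $\mathcal C$. Hence $l^{\max}=\sup_{\mathcal C}V$.

The function $V$ is continuous, and $\mathcal C$ is compact modulo shifts. Each corrupted row contains both signs, so $f_i(a,\beta)\to-\infty$ as $|a|\to\infty$. Thus $l$ attains its maximum.

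*Step 2: expansion.* Define
$$
\mathcal J[h]=\sum_{i\in H}\sum_{j=1}^n\iota_j(h_i+h_{n+j})^2,
$$
and let $\mathcal J[\cdot,\cdot]$ be its bilinear form. The terms with $j=i$ total $O(|h|_2^2)$, so $\mathcal J[h]=(1+O(1/d))\,\mathcal I[h]$ by (6).

On $\mathcal C$ we have $|h|_2^2\lesssim k^2/(wd)$. Apply Lemma 6 with $b$ equal to the in-status part of $\bar h+h$, and sum over $T$. By Lemma 8, (3) and (8), the total remainder is
$$
O_P\Big(\frac{kv^2}w+\frac{k^3v^2}{wd}\Big)=\frac{k^2v^2}w\,O_P\Big(\frac1k+\frac kd\Big)=O_P\Big(\frac{k^2}{wv^6}\Big)=o_P(\Lambda).
$$
Put $V_0=l_H(\bar\theta)+kf(a_+)$. Lemmas 4(c) and 8 now give, uniformly on $\mathcal C$,
$$
V(h)=V_0+\max_S\langle g_S,h\rangle-\big(\tfrac12+o(1)\big)\mathcal J[h]+o(\Lambda). \tag{13}
$$

*Step 3: the maximum value.* Let $h_S$ have out-status coordinates zero and in-status coordinates $g_{S,j}/(|H|\iota_j)$. Since $\sum_jg_{S,j}=0$,
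$$
\langle g_S,h\rangle=\mathcal J[h_S,h],\qquad \mathcal J[h_S]=2Q_S .
$$
Moreover, $\|h_S\|_\infty\lesssim k/d$ and $Q_S\lesssim k^2/w$, so $h_S\in\mathcal C$.

Bound (13) above by the Cauchy–Schwarz inequality for $\mathcal J$, and below by taking $h=h_S$. With Lemma 7, this gives
$$
l^{\max}=V_0+\Lambda\{\operatorname{mc}(G)+o(1)\}. \tag{14}
$$
By Lemmas 4(d) and 5, we can compute $V_0$ within $o(\Lambda)$, and $\Lambda$ within a factor $1+o(1)$. By (3) and (8), $n^{2\gamma+2c-\epsilon}=o(\Lambda)$. A solution of task (a) therefore determines $\operatorname{mc}(G)$ within $o(1)$. So does a solution of task (b), after evaluating $l$.

*Step 4: the maximizer.* Let $h\in\mathcal C$ correspond to any global maximizer, and let $S$ attain the maximum in (13). Comparing (13) with (14) and using Cauchy–Schwarz gives $\mathcal J[h]=O(\Lambda)$. Completing the square then gives
$$
Q_S-\tfrac12\mathcal J[h-h_S]=\Lambda\{\operatorname{mc}(G)+o(1)\}.
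$$
By Lemma 7, $Q_S=\Lambda\{\operatorname{mc}(G)+o(1)\}$ and $\mathcal J[h-h_S]=o(\Lambda)$.

Define a seminorm on in-status vectors by
$$
\mathcal N(b)^2=\tfrac12|H|\iota_B\min_t\sum_{j\in B}(b_j-t)^2 .
$$
If $b$ is the in-status part of $h'$, then $\mathcal N(b)^2\le\frac12\mathcal J[h']$. Applying this to $h'=h-h_S$ and using (9), we get
$$
\mathcal N(\widehat\beta-\bar\beta)^2=\Lambda\{\operatorname{mc}(G)+o(1)\}.
$$
A solution $\beta$ of task (c) has
$$
\mathcal N(\beta-\widehat\beta)^2\lesssim n^2w\operatorname{dist}(\beta,\widehat\beta)^2\le n^{2\gamma+2c-2\epsilon}=o(\Lambda).
$$
Hence $\mathcal N(\beta-\bar\beta)^2/\Lambda=\operatorname{mc}(G)+o(1)$, and this quantity is computable by Lemma 4(d).

In each case, we approximate $\operatorname{mc}(G)$ within a factor $1+o(1)$ with probability at least $2/3-o(1)$. Thus $\mathrm{NP}\subseteq\mathrm{BPP}$. The reduction knows $\theta^*$ and $T$, and it generates the corrupted rows independently of the others. This proves the final assertion. ∎

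## Appendix C: proof of lemmas

**Proof of Lemma 1.** Since $|\sigma''|\le\sigma'$, we have $e^{-|t|}\le\sigma'(m+t)/\sigma'(m)\le e^{|t|}$. Together with (4) and $\sigma'\le1/4$, this gives the first three bounds in (a). Each $s_y$ has a nonnegative limit at $-\infty$ and a nonpositive limit at $+\infty$. Integrating $|s_y'|\le C\sigma'$ gives the last bound.

For (b), integrate the lower bound on $\sigma'$ from either endpoint, and use $1-e^{-t}\ge\frac12\min\{t,1\}$.

For (c), subtract the identity $\sum_yp(y\mid m,\kappa)s_y(m)=0$ from $\mathbb Es_y(m)$. With $\sigma=\sigma(m)$ and $\sigma^*=\sigma(m^*)$, this gives the stated formula with
$$
\rho=(s_1-s_0)\{1-\kappa+\kappa(\sigma+\sigma^*)\}+(s_0-s_{-1})\,\kappa(2-\sigma-\sigma^*).
$$
Here $s_0-s_{-1}>0$, and $s_1-s_0\ge1-\frac14\log(1+\kappa)\ge\frac34$.

For (d), use $\iota(m^*)=-\mathbb Es_y'(m^*)$. This is at most $C\sigma'(m^*)$ by (a), and at least $\rho_0\sigma'(m^*)$ by differentiating (c) at $m=m^*$. Finally, $|s_y(m)-s_y(m^*)|\le CD$ by (a). ∎

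**Proof of Lemma 2.** We test the likelihood equations against truncations of the error, in the manner of De Giorgi and Stampacchia. Related level-set arguments are used for concave likelihoods by Simons and Yao (1999) and Han et al. (2023).

For a vector $z$ indexed like $\theta$, and for $b\in[0,1]$, put
$$
\phi_b(t)=\operatorname{sign}(t)\min\{(|t|-b)_+,1\},\qquad \Delta_{ij}=z_i-z_{n+j},\qquad \Phi_{ij}=\phi_b(z_i)-\phi_b(z_{n+j}).
$$
Let $D_{ij}=|\sigma(m_{ij}^*+\Delta_{ij})-\sigma(m_{ij}^*)|$, and define
$$
\Gamma_b(z)=\sum_{ij}s_{ij}(m_{ij}^*+\Delta_{ij})\,\Phi_{ij},\qquad \Psi_b(z)=\sum_{ij}D_{ij}|\Phi_{ij}| .
$$
We have $\Phi_{ij}\Delta_{ij}\ge0$ and $|\Phi_{ij}|\le2\min\{|\Delta_{ij}|,1\}$. By Lemma 1(b),
$$
\sigma'(m_{ij}^*)|\Phi_{ij}|\le4D_{ij}. \tag{15}
$$

*Step 1: a uniform bound.* Let $\|z\|_0$ count the nonzero entries of $z$. We claim that, with probability at least $1-1/n$,
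$$
\Gamma_b(z)+\tfrac12\rho_0\Psi_b(z)\le C\|z\|_0\log n\quad\text{for all }z\text{ and }b. \tag{16}
$$
Fix $(z,b)$, and let $X$ be one summand of $\Gamma_b(z)$. By Lemma 1 and (15),
$$
|X|\le4,\qquad \mathbb EX\le-\rho_0D_{ij}|\Phi_{ij}|,\qquad \mathbb EX^2\le CD_{ij}|\Phi_{ij}| .
$$
Use $e^x\le1+x+x^2$ for $|x|\le1$. For a small constant $\lambda>0$, we get $\mathbb Ee^{\lambda X}\le\exp(-\lambda\rho_0D_{ij}|\Phi_{ij}|/2)$. By independence, the left side of (16) exceeds $t$ with probability at most $e^{-\lambda t}$.

Restrict $b$ and the entries of $z$ to $n^{-4}\mathbb Z\cap[-n,n]$. There are at most $n^{12N}$ such pairs with $\|z\|_0=N\ge1$. A union bound with $t=14N\lambda^{-1}\log n$ proves (16) on this grid.

For general $z\neq0$, first clip its entries to $[-n,n]$. This leaves every $\Phi_{ij}$ unchanged. If $\Phi_{ij}\ne0$ and an endpoint is clipped, then $\Delta_{ij}$ keeps its sign and a modulus of at least $n-2$. By Lemma 1(a), the corresponding summands change by an exponentially small amount.

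Next round $z$ and $b$ towards zero onto the grid. The summands are uniformly Lipschitz, so the total change is $O(n^{-2})$. Neither operation increases $\|z\|_0$, and (16) follows.

*Step 2: a recursion.* Given $\theta$, let $z_i=\alpha_i-\alpha_i^*$ and $z_{n+j}=\beta_j^*-\beta_j$. Shift $\theta$ so that zero is a median of the entries of $z$. Let $N(t)$ count the entries of modulus greater than $t$.

Fix $b\in(0,1]$ and a constant $K\ge1$. Obtain $z'$ from $z$ by setting to zero the entries of modulus at most $b/K$. Then $\phi_b(z')=\phi_b(z)$; call this vector $\varphi$.

Suppose a summand differs between $\Gamma_b(z)$ and $\Gamma_b(z')$. Then one endpoint has modulus above $b$, and the other was set to zero. Hence $|\Delta_{ij}(z')|>b$ and $|\Delta_{ij}(z)-\Delta_{ij}(z')|\le b/K$. By Lemma 1(a) and (b), the score changes by at most $CK^{-1}D_{ij}(z')$. For a sufficiently large constant $K$, applying (16) at $z'$ therefore gives
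$$
\Gamma_b(z)\le-\tfrac14\rho_0\Psi_b(z')+CN(b/K)\log n .
$$

Zero is a median of $\varphi$, and a mean differs from a median by at most one standard deviation. So $\|\varphi\|_2^2\le2\min_t\|\varphi-t\mathbf 1\|_2^2$. By (15) and (6),
$$
\Psi_b(z')\gtrsim w\sum_{ij}\Phi_{ij}^2\gtrsim d\|\varphi\|_2^2 .
$$
On the other hand,
$$
\Gamma_b(z)=\sum_{i\in H}\varphi_i\frac{\partial l_H}{\partial\alpha_i}-\sum_j\varphi_{n+j}\frac{\partial l_H}{\partial\beta_j}\ge-\|\nabla l_H(\theta)\|_\infty\sqrt{N(b/K)}\,\|\varphi\|_2 .
$$
These three inequalities imply $\|\varphi\|_2^2\le C_2^2\tau^2N(b/K)$ for a constant $C_2\ge1$. Since $\|\varphi\|_2^2\ge b^2N(2b)$,
$$
N(2b)\le(C_2\tau/b)^2N(b/K),\qquad 0<b\le1. \tag{17}
$$

*Step 3: iteration.* Let $t_0=\lceil\sqrt{\log n}\rceil$, $b_t=C_2\tau e^{t_0}(2K)^t$ and $L_n=C_2(2eK)^{t_0}$. Then $b_{t_0}=L_n\tau\le1$ and $2b_t=b_{t+1}/K$. Applying (17) for $t=0,\dots,t_0-1$ gives
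$$
N(b_{t_0}/K)\le2n\,e^{-2t_0^2}<1 .
$$
Hence $\|z\|_\infty\le L_n\tau$. ∎

**Proof of Lemma 3.** We use the matrix Bernstein inequality (Tropp, 2012). If $X_e$ are independent, centered, symmetric $N\times N$ matrices with $\|X_e\|\le U$ and $\|\sum_e\mathbb EX_e^2\|\le W$, then
$$
\Pr\Big(\big\|\textstyle\sum_eX_e\big\|\ge t\Big)\le2N\exp\{-t^2/(2W+2Ut/3)\}.
$$

We normalize as in Spielman and Srivastava (2011). Let $x_{ij}$ be $\mathcal I^{-1/2}$ applied to the sum of the coordinate vectors $i$ and $n+j$. Then $\|x_{ij}\|_2^2\lesssim1/d$ by (6), and $\sum_{ij}\iota_{ij}x_{ij}x_{ij}^\top$ is an orthogonal projection.

Put $X_{ij}=\{s_{ij}'(m_{ij}^*)+\iota_{ij}\}x_{ij}x_{ij}^\top$. The scalar factor is centered and bounded by $C\iota_{ij}\le C'$, so we may take $U,W\lesssim1/d$. The choice $t=C\sqrt{(\log n)/d}$ proves the claim at $\theta=\theta^*$.

For other $\theta$, Lemma 1 gives $|s_{ij}'(\alpha_i+\beta_j)-s_{ij}'(m_{ij}^*)|\lesssim|\theta-\theta^*|_\infty\,\iota_{ij}$, which completes the proof. ∎

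**Proof of Lemma 4.** Part (a) follows from Lemma 2, because $\tau$ is at most a negative power of $n$ while $L_n=n^{o(1)}$.

In particular, all near-stationary points of $l_H$ lie in $\mathcal B$. This set is convex, and compact modulo shifts, so $l_H$ attains its supremum there. By Lemma 3, uniformly on $\mathcal B$,
$$
-h^\top\nabla^2l_H\,h=(1+o(1))\,\mathcal I[h].
$$
Thus the stationary point is unique, and Lemma 2 bounds its error. This proves (b).

Taylor's formula gives the first part of (c). It also gives
$$
(1+o(1))\,\mathcal I[h]=-\langle\nabla l_H(\bar\theta+h),h\rangle\le\|\nabla l_H(\bar\theta+h)\|_2\,|h|_2,
$$
and the second part follows from (6).

For (d), let $\varepsilon_t=l_H(\bar\theta)-l_H(\theta^{(t)})$, so that $\varepsilon_t\le Cn^2$. We have $\varepsilon_t\le Cn^2\|\nabla l_H(\theta^{(t)})\|_2^2$. This is immediate if the gradient norm exceeds one, and follows from (a) and (c) otherwise. By (5), $\varepsilon_{t+1}\le\{1-(Cn^3)^{-1}\}\varepsilon_t$.

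Once $\varepsilon_t\le1/(2n)$, the iterate is near-stationary by (5). Then (c) and (6) give $|\theta^{(t)}-\bar\theta|_2^2\lesssim\varepsilon_t$. ∎

**Proof of Lemma 5.** Let $\psi=l_1+l_{-1}-\max(l_1+l_{-1})$. After dropping an explicit constant that depends on $Z$ but not on $a$,
$$
f(a)=n_0\psi(a)+|B|\,\omega(e^{a-M}),\qquad \omega(x)=\pi\log(1+rx)-2\log(1+x).
$$
Put $\delta=r\pi-2$. Consider the integers $Z$ for which
$$
\delta=\frac{\sqrt{K\log n}}v,\qquad 2c(r-1)\le K\le12c(r-1).
$$
For these, $\pi\to2/r$, so $0<Z<|B|$ because $r>2$. Consecutive values of $Z$ change $K$ by $o(1)$. All estimates below are uniform over this range.

By (4),
$$
\frac{\psi'(a)}{\sigma(a)}=e^{-a}+\frac{r_1-1}{1+r_1e^a}-2 .
$$
The right side has negative derivative and decreases from $+\infty$ to $-2$. Hence $\psi$ increases to a single nondegenerate maximum, at some $a_0$, and then decreases. Also, $\psi(a)+2a$ converges as $a\to\infty$.

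*The region $a\le M/2$.* Here $e^{a-M}\le v^{-4}$ by (3). The second term of $f$ and its first two derivatives are therefore $O(n/v^4)=o(n_0)$. So $f/n_0-\psi$ tends to zero uniformly on this region, together with two derivatives. It follows that $f$ has a stationary point $a_-\to a_0$, that $f(a_-)=o(n_0)$, and that (7) holds here with the minus sign.

*The second maximum.* Let $x_0=\delta/(2r-2-\delta)$, and write $a=M+\log x_0+t$. Direct calculation gives
$$
\frac{d}{dt}\,\omega(x_0e^t)=\frac{\delta x_0\,e^t(1-e^t)}{(1+rx_0e^t)(1+x_0e^t)}. \tag{18}
$$
On the window $|t|\le1/2$, the function $\omega(x_0e^t)/(\delta x_0)$ thus converges, with two derivatives, to $e^t-e^{2t}/2$. This limit is strongly concave on the window and has its maximum $1/2$ at $t=0$.

By (3), the window lies in $M/2<a<M$. Moreover,
$$
|B|\,\delta x_0=(1+o(1))\frac{Kn_0\log n}{2r-2},
$$
whereas the first two derivatives of $n_0\psi$ are $O(n_0)$. So $f$ has a stationary point $a_+$ with $t=o(1)$, and on the window
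$$
f(a_+)-f(a)\gtrsim n_0(\log n)(a-a_+)^2 .
$$
For $t\ge1/2$, both terms of $f$ decrease. This proves (7) for all $t\ge-1/2$.

*The intermediate region.* Between $a=M/2$ and $t=-1/2$, the function $f$ differs by a constant plus $o(n_0)$ from
$$
f_\circ(a)=-2n_0a+|B|\,\omega(e^{a-M}).
$$
The ratio (10) decreases in $m$, so $f_\circ'$ first increases and then decreases. By (18), $f_\circ'>0$ at the right endpoint. On this interval, $f_\circ'$ can therefore change sign only from negative to positive, and $f_\circ$ is largest at an endpoint.

At each endpoint, $f$ is below the neighboring maximum by at least a constant multiple of $n_0$. Hence (7) holds here as well, with a smaller $\nu$.

*Balancing the maxima.* The estimates above give
$$
f(a_+)-f(a_-)=n_0\Big\{\frac{K\log n}{4(r-1)}-2a_++o(\log n)\Big\},\qquad M/2<a_+<M .
$$
This is negative at the lower end of the range of $K$, and positive at the upper end.

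Increasing $Z$ by one adds $\log(1+re^{a-M})$ to $f$. This is $o(1)$ on $a\le M/2$ and on the windows. The windows of two consecutive values of $Z$ each contain both points $a_+$. Therefore $f(a_+)-f(a_-)$ changes by $o(1)$ at each step, and it is $o(1)$ for some $Z$.

To find a suitable $Z$, try every value in the range. For each one, locate the two maxima by grids of mesh $n^{-2}$ on $[-M,M/2]$ and on the window. ∎

**Proof of Lemma 6.** Both sides are unchanged by adding a constant to $b$, so assume that $b$ is centered. Let $g_i(a)=\nabla_\beta f_i(a,\beta^*)$. By Lemma 1(a), uniformly in $a$,
$$
f_i(a,\beta^*+b)=f(a)+\langle g_i(a),b\rangle+O(\|b\|_2^2).
$$
Taking $a=a_\pm$ gives the lower bound.

For the upper bound, choose the sign in (7), and put $t=\min\{|a-a_\pm|,1\}$. Then $\|g_i(a)-g_i^\pm\|_2\le4\sqrt n\,t$. Hence
$$
f(a)+\langle g_i(a),b\rangle\le f(a_\pm)+\langle g_i^\pm,b\rangle-\nu n_0t^2+4\sqrt n\,t\|b\|_2 .
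$$
The last two terms total at most $4v^2\|b\|_2^2/\nu$. ∎

**Proof of Lemma 7.** Since $|g_{S,j}|\le2k$, the columns in $A$ contribute $O(k^2n^c)$ to $Q_S$. This is $o(\Lambda)$ by (3) and (8). The entries of $g_S$ sum to zero, so their average over $B$ is $O(k/v^2)$. Also $k/v^2=R/v=o(\zeta R)$. These facts prove (9).

For $j\in B$, let $\chi_{ij}=1_{\{y_{ij}=0\}}$. By (4),
$$
g_{ij}^-=O(n^{-c}),\qquad g_{ij}^+=\zeta\chi_{ij}-2\sigma(a_+-M).
$$
Over $B$, the average of $\chi_{ij}$ is exactly $\pi$, and the average of $g_{ij}^+$ is $O(v^{-2})$. Therefore, uniformly in $S$ and $j\in B$,
$$
g_{S,j}=\zeta\sum_{i\in S}(\chi_{ij}-\pi)+o(\zeta R). \tag{19}
$$

Let $W_i=(\chi_{ij}-\mathbb E\chi_{ij})_{j\in B}$. These vectors are independent. On a block of size $N$ with a fraction $p$ of zeros, the covariance matrix is $\frac{N}{N-1}p(1-p)(I-\mathbf 1\mathbf 1^\top/N)$, which has norm at most one. Hence $\mathbb E\langle W_i,W_{i'}\rangle^2\le n$ for $i\ne i'$, and
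$$
\max_S\Big\|\sum_{i\in S}W_i\Big\|_2^2\le\sum_{i,i'\in T}|\langle W_i,W_{i'}\rangle|=O_P(kn+k^2\sqrt n)=o_P(nR^2). \tag{20}
$$

Let $t_u\in[0,1]$ be the fraction of the senders attached to $u$ that belong to $S$. On the block $(u,u')$,
$$
\sum_{i\in S}(\mathbb E\chi_{ij}-\pi)=\varrho R(t_u-t_{u'})+O(kv/n).
$$
On $B_0$ the same sum is $O(kv/n)$, and $kv/n=o(R)$. Combining this with (19), (20) and $2q|E|=(\frac12+o(1))n$, we obtain, uniformly in $S$,
$$
Q_S=\Lambda\Big\{\frac1{|E|}\sum_{\{u,u'\}\in E}(t_u-t_{u'})^2+o_P(1)\Big\}.
$$
The sum is convex in $t$, so its maximum over $[0,1]^v$ is attained on $\{0,1\}^v$. Every point of $\{0,1\}^v$ arises from some $S$, and there the normalized sum is the fraction of edges in the corresponding cut. ∎

**Proof of Lemma 8.** The vector $\xi=\mathcal I^{-1/2}\nabla l_H(\theta^*)$ is centered, and its covariance is an orthogonal projection. Thus $\|\xi\|_2^2=O_P(n)$. Since $\nabla l_H(\bar\theta)=0$,
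$$
\nabla l_H(\theta^*)=-\int_0^1\nabla^2l_H(\theta^*+t\bar h)\,\bar h\,dt .
$$
Lemmas 3 and 4(b) then give
$$
\|\mathcal I^{1/2}\bar h-\xi\|_2\lesssim L_n\sqrt{(\log n)/d}\;\|\xi\|_2=O_P\big(L_n\sqrt{(\log n)/w}\big).
$$
In particular, $\mathcal I[\bar h]=O_P(n)$, and (6) yields $|\bar h|_2^2=O_P(1/w)$.

Each $g_i^\pm$ is orthogonal to the shift direction and independent of $\xi$. The vector $x_i^\pm=\mathcal I^{-1/2}g_i^\pm$ satisfies $\|x_i^\pm\|_2^2\lesssim n/d=1/w$, so $\mathbb E|\langle x_i^\pm,\xi\rangle|\lesssim w^{-1/2}$. Consequently,
$$
\max_S|\langle g_S,\bar h\rangle|\le\sum_{i\in T}\sum_\pm|\langle x_i^\pm,\mathcal I^{1/2}\bar h\rangle|=O_P\Big(\frac{kL_n\sqrt{\log n}}w\Big).
$$
This is $o_P(\Lambda)$ by (8), because $k\gtrsim v^8$ and $L_n=v^{o(1)}$. ∎
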